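\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\II}{\mathbb I}
\newcommand{\G}{\mathcal G}
\newcommand{\Hn}{\mathcal H_0}
\newcommand{\T}{\mathcal T}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bW}{\mathbf W}
\newcommand{\bS}{\mathbf S}

\title{\bf False Discovery Rate Control For Structured Multiple Testing: A Dual Threshold And A One-Swap Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pseudo local index of significance (PLIS) procedure of Zhao and Sun controls the false discovery rate (FDR) in finite samples, whatever working model produces its scores. The standard proofs of such guarantees bound the expected ratio of two null counts at a data-driven threshold, either by optional stopping or by comparing leave-one-out thresholds with one another. We give a shorter proof that needs neither device, nor the ratio bound itself. Exchanging the two scores of one hypothesis moves the ``$+1$'' in the estimated false discovery proportion from the numerator to the denominator. As a result, the FDR equals the expectation of an explicit quantity that is at most the nominal level by definition. The proof is self-contained, allows ties between scores, and recovers the main theorem of Zhao and Sun in full. It also applies to semi-supervised PLIS, to the PLIS e-values and to the knockoff+ filter.
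\end{abstract}

\section{Introduction}\label{sec:intro}

When hypotheses are arranged along a sequence or on a graph, signals often occur in clusters, and a test can gain power by consulting its neighbors. The model that describes the clustering is rarely known, so one would like the false discovery rate (FDR, \citealp{BH95}) to be controlled even when that model is wrong. The pseudo local index of significance (PLIS) procedure of \citet{ZS23} achieves this by letting every observation compete with a null sample. Their main theorem states that the resulting null scores are pairwise exchangeable and that PLIS controls the FDR in finite samples. This article gives a simpler proof of that theorem. We begin with the available proofs and the obstacle that they have to overcome.

\subsection{Martingale-based and martingale-free proofs}

The last step of PLIS is an instance of the Selective SeqStep+ algorithm of \citet{BC15}, which also underlies the knockoff+ filter. Its validity was first proved by showing that the null signs are independent coin flips and applying optional stopping to a backward super-martingale. \citet{ZS23} follow this route, as does the recent exposition of \citet{Hem26}.

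\citet{BCS20} found a leave-one-out argument that avoids martingales. It attaches a separate threshold to each hypothesis and relies on a lemma stating when two of these thresholds coincide. This is the simplest earlier proof that we know, and the technique remains in use \citep{Zhang26,LBSR26}. \citet{DF26} take another route, embedding competition procedures in a randomized Benjamini--Hochberg framework with random weights.

\subsection{Exchangeable scores and data-driven thresholds}\label{subsec:rule}

Let $\G$ index $m$ hypotheses, let $\Hn\subset\G$ be the set of true nulls, and fix a level $\alpha>0$. Unit $i$ has a real test score $s_i^X$ and a real calibration score $s_i^Y$, small values being evidence against the null. Put $\G^r=\{i:s_i^X<s_i^Y\}$ and $\G^c=\{i:s_i^Y<s_i^X\}$, and define
\[
R(t)=\sum_{j\in\G^r}\II\{s_j^X\le t\},\qquad C(t)=\sum_{j\in\G^c}\II\{s_j^Y\le t\}.
\]
Let $\T$ be the set of values of the $2m$ scores. With $\max\emptyset=-\infty$, the rule used by PLIS is
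\begin{equation}\label{eq:rule}
Q(t)=\frac{1+C(t)}{R(t)\vee1},\qquad
\tau=\max\{t\in\T:Q(t)\le\alpha\},\qquad
\delta_i=\II\{i\in\G^r,\ s_i^X\le\tau\},
\end{equation}
where $\delta_i=1$ means that hypothesis $i$ is rejected.\footnote{\citet{ZS23} have non-negative scores and write $Q(t)$ for $t>0$. Deleting $0$ from $\T$ does not affect our proof, which uses only that $\T$ is finite and unchanged by exchanging $s_i^X$ and $s_i^Y$.}

If the two scores of each null unit are exchangeable, the nulls contribute equally on average to $R(t)$ and $C(t)$ at any fixed $t$. This fails at $t=\tau$, because exchanging two scores moves $\tau$. As a toy example, let $m=2$ and $\alpha=1/2$, with both units null. Let their unordered scores be $\{0.1,0.9\}$ and $\{0.2,0.8\}$, the four assignments being equally likely. The rule rejects both hypotheses if both units lie in $\G^r$, and nothing otherwise. The FDR is thus $1/4$, although $C(\tau)=0$ in all four cases.

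\subsection{A preview of our proof and contributions}

The false rejections do have an exact mirror image, but it lies at a different threshold. Our proof has three steps:
\begin{enumerate}
\item Exchanging the two scores of a null unit preserves the joint law of the scores.
\item If the exchange moves the unit from $\G^c$ to $\G^r$, then from its smaller score onward the new $Q$ equals $C/(1+R)$, an expression that does not mention the unit.
\item The FDR is therefore at most the mean of $C/(1+R)$, evaluated at the last threshold where $C/(1+R)\le\alpha$.
\end{enumerate}

The contribution is the simplification; FDR control itself is the result of \citet{ZS23}, building on \citet{BC15}. The idea of moving one unit at a time is due to \citet{BCS20}. What we add is a single \emph{dual threshold}, shared by all units, whose defining inequality finishes the proof. As a by-product we obtain an exact formula for the FDR.

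\subsection{Organization}

Section \ref{sec:model} describes the model, the dual threshold and the main theorem. Section \ref{sec:further} treats e-values and compares the proof with earlier ones. The proofs are in the Supplementary Material, where Sections \ref{ap:prop} and \ref{ap:main} make up the whole proof of the main theorem.

\section{Structured Multiple Testing: FDR Control with a Dual Threshold}\label{sec:model}

We recall the setting of \citet{ZS23} (Section \ref{subsec:setup}), define PLIS and its dual (Section \ref{subsec:plis}), and state the results for a known null distribution (Section \ref{subsec:theory}) and for labeled null samples (Section \ref{subsec:semi}).

\subsection{The structured model and basic setup}\label{subsec:setup}

The hidden states $\pmb\Theta=(\theta_i:i\in\G)\in\{0,1\}^m$ have an arbitrary joint law, and $\Hn=\{i:\theta_i=0\}$. Given $\pmb\Theta$, the observations $\bX=(X_i:i\in\G)$ are independent, with
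\begin{equation}\label{eq:model}
X_i\mid\pmb\Theta\ \sim\ (1-\theta_i)f_0+\theta_if_{1i},
\end{equation}
where $f_0$ and $f_{1i}$ are densities on $\mathbb R$. From now on $\pmb\Theta$ is held fixed, so that all distributions and expectations are conditional on it. The error rate of the rule \eqref{eq:rule} is
\[
\mathrm{FDR}=\EE\left[\frac{\sum_{i\in\Hn}\delta_i}{R(\tau)\vee1}\right].
\]

\subsection{The PLIS procedure and its dual}\label{subsec:plis}

PLIS draws calibration data $\bY=(Y_i:i\in\G)$ i.i.d.\ from $f_0$, independently of $\bX$. It forms the baseline data $\bW=(W_i:i\in\G)$ by
\begin{equation}\label{eq:h}
W_i=h(X_i,Y_i),\qquad h(x,y)=\begin{cases}x&\text{if }|x|\ge|y|,\\ y&\text{otherwise.}\end{cases}
\end{equation}
Let $\tilde\bX_i$ and $\tilde\bY_i$ be the vector $\bW$ with its $i$th entry replaced by $X_i$ and by $Y_i$, respectively. A working model is fitted to $\bW$ and evaluated on these two data sets, giving
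\begin{equation}\label{eq:scores}
s_i^X=g_i(\tilde\bX_i;\bW),\qquad s_i^Y=g_i(\tilde\bY_i;\bW).
\end{equation}
In practice $g_i$ is the posterior probability of $\theta_i=0$ under the fitted model. Here it may be any measurable real function. PLIS applies the rule \eqref{eq:rule} to these scores.

For the analysis only, we introduce the \emph{dual rule}
\begin{equation}\label{eq:dual}
Q^*(t)=\frac{C(t)}{1+R(t)},\qquad
\tau^*=\max\{t\in\T:Q^*(t)\le\alpha\},\qquad
\delta_i^*=\II\{i\in\G^c,\ s_i^Y\le\tau^*\}.
\end{equation}
It places the ``$+1$'' in the denominator, and it selects from $\G^c$ instead of $\G^r$.

\subsection{Theory}\label{subsec:theory}

The main theorem of \citet{ZS23} includes three properties, concerning the data points, the data sets and the scores. We keep their numbering.

\begin{property}[Data points]\label{p1}
(a) The variables $\{Y_i,i\in\G;\ X_j,j\in\Hn\}$ are jointly exchangeable. (b) The pairs $(X_j,Y_j)$, $j\in\G$, are independent given $\bW$. (c) For $i\in\Hn$, $(X_i,Y_i\mid\bW)\overset d=(Y_i,X_i\mid\bW)$.
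\end{property}

\begin{property}[Data sets]\label{p2}
(a) The pairs $(\tilde\bX_j,\tilde\bY_j)$, $j\in\G$, are independent given $\bW$. (b) For $i\in\Hn$, $(\tilde\bX_i,\tilde\bY_i\mid\bW)\overset d=(\tilde\bY_i,\tilde\bX_i\mid\bW)$.
\end{property}

\begin{property}[Scores]\label{p3}
(a) The pairs $(s_j^X,s_j^Y)$, $j\in\G$, are independent given $\bW$. (b) With $\bS_{-i}=((s_j^X,s_j^Y):j\ne i)$,
\begin{equation}\label{eq:pw}
(s_i^X,s_i^Y,\bS_{-i})\overset d=(s_i^Y,s_i^X,\bS_{-i})\qquad\text{for every }i\in\Hn.
\end{equation}
\end{property}

The following is Theorem 1 of \citet{ZS23}, with an exact expression for the FDR added.

\begin{thm}\label{thm:main}
Under Model \eqref{eq:model}, Properties \ref{p1}--\ref{p3} hold, and PLIS satisfies
\begin{equation}\label{eq:main}
\mathrm{FDR}=\EE\left[\frac{\sum_{i\in\Hn}\delta_i^*}{1+R(\tau^*)}\right]\le\EE\big[Q^*(\tau^*)\big]\le\alpha.
\end{equation}
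More generally, \eqref{eq:main} holds for the rule \eqref{eq:rule} applied to any scores that satisfy \eqref{eq:pw}.
\end{thm}

The statistic $Q^*(\tau^*)$ is observable, and by \eqref{eq:main} it is unbiased for the FDR whenever $\G^c\subset\Hn$ almost surely. In the toy example of Section \ref{subsec:rule}, it equals $1/2$ in the two cases where exactly one unit lies in $\G^c$, and $0$ in the other two. Its mean is $1/4$, as it should be.

\subsection{Semi-supervised PLIS}\label{subsec:semi}

Suppose now that $f_0$ is unknown and that labeled null samples $U_1,\dots,U_n$ are available, with $n\ge m$. A fixed split of the indices divides them into calibration data $\bY$ and training data $\mathbf U^{tr}$. The procedure is as before, except that $g_i$ may also depend on $\mathbf U^{tr}$. Model \eqref{eq:model} is no longer assumed.

\begin{thm}\label{thm:semi}
Suppose that $\{U_1,\dots,U_n;\ X_i,i\in\Hn\}$ are exchangeable given $(X_i:i\notin\Hn)$, and that $h(X_i,Y_i)=h(Y_i,X_i)$ almost surely for each $i\in\Hn$. Then semi-supervised PLIS satisfies \eqref{eq:pw} and \eqref{eq:main}.
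\end{thm}

\begin{remark}
This is Theorem 2 of \citet{ZS23}, with the symmetry of $h$ made explicit. They treat \eqref{eq:h} as symmetric, which it is except when $x=-y\ne0$. That event has probability zero under Model \eqref{eq:model}. For data with atoms, setting $h(x,y)=x\vee y$ when $|x|=|y|$ makes the condition automatic. Their proof represents the null data as a mixture of i.i.d.\ samples, which is not possible for every finite exchangeable sequence \citep{DF80}. Our proof needs no such representation.
\end{remark}

\section{Connections to Existing Works and Extensions}\label{sec:further}

We first derive the e-value property of PLIS (Section \ref{subsec:ev}). We then compare our argument with the proofs for knockoff filters (Section \ref{subsec:ko}) and with related arguments (Section \ref{subsec:other}).

\subsection{Connection to generalized e-values}\label{subsec:ev}

To derandomize PLIS, \citet{ZS23} use the variables $e_i=m\delta_i/\{1+C(\tau)\}$, which are analogous to the knockoff e-values of \citet{RB24}. Their Theorem 3 states that $\EE\sum_{i\in\Hn}e_i\le m$. This bound also comes from an identity.

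\begin{thm}\label{thm:ev}
If the scores satisfy \eqref{eq:pw}, then
\[
\EE\Big[\sum_{i\in\Hn}e_i\Big]=m\,\EE\left[\frac{\sum_{i\in\Hn}\delta_i^*}{C(\tau^*)\vee1}\right]\le m.
\]
\end{thm}

\subsection{Comparison with the proofs for knockoff filters}\label{subsec:ko}

Given knockoff statistics $T_i$, put $s_i^X=-T_i$ and $s_i^Y=T_i$. Then \eqref{eq:rule} makes the same rejections as the knockoff+ filter, and \eqref{eq:pw} says that changing the sign of one null statistic preserves the joint law. Theorem \ref{thm:main} thus contains the knockoff+ guarantee, and the proofs can be compared directly.

Let $C_0(t)$ be the contribution of the nulls to $C(t)$. Both standard proofs first use $Q(\tau)\le\alpha$ to reduce the problem to
\begin{equation}\label{eq:ratio}
\EE\left[\frac{\sum_{i\in\Hn}\delta_i}{1+C_0(\tau)}\right]\le1,
\end{equation}
and their work lies in proving \eqref{eq:ratio}.

The martingale proof \citep{BC15,ZS23} shows that the null signs are conditionally i.i.d., sorts the scores and builds a backward filtration. It then verifies a super-martingale inequality, applies optional stopping and evaluates a binomial expectation. None of these steps occurs in our proof.

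The leave-one-out proof \citep{BCS20} runs as follows in the present notation.
\begin{enumerate}
\item[(i)] For each $i$, define $\tau_i$ as the threshold obtained when the smaller score of unit $i$ is made its test score.
\item[(ii)] Rewrite the $i$th term of \eqref{eq:ratio} in terms of $\tau_i$, and use the null symmetry to move $i$ from $\G^r$ to $\G^c$.
\item[(iii)] Prove a comparison lemma (their Lemma 6): if $i,k\in\G^c$ and $s_i^Y\vee s_k^Y\le\tau_i\vee\tau_k$, then $\tau_i=\tau_k$.
\item[(iv)] Use the lemma to replace $\tau_i$ by $\tau_k$ in the $k$th summand of the $i$th denominator, so that the terms share a denominator and sum to at most one.
\end{enumerate}
We keep the move in (ii), and the way it changes the two counts is also what lies behind (iii). The saving comes from applying the move to the false discovery proportion itself and writing down the resulting threshold, which is $\tau^*$. The terms then share a denominator from the start, and the definition of $\tau^*$ bounds their sum. The reduction to \eqref{eq:ratio}, the lemma in (iii) and the rearrangement in (iv) are no longer needed.

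\subsection{Comparison with related arguments}\label{subsec:other}

Auxiliary thresholds that agree with the actual one on the event of a rejection are familiar in conformal inference. \citet{LR24,LR25} use them to validate conformal e-values, with one auxiliary threshold for each test point. \citet{Sol26} bounds the boundary FDR of a different knockoff rule by flipping one sign and then proving a deterministic inequality for a sum over the negative statistics. Our proof has the same outline, and in our case the deterministic inequality holds by definition. We are not aware of an earlier statement of the identity in \eqref{eq:main}, although we have not examined the three proofs of the competition bound that \citet{DF26} defer to their supplement.

\begin{thebibliography}{99}

\bibitem[Barber and Cand\`es(2015)]{BC15}
Barber, R. F. and E. J. Cand\`es (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43, 2055--2085.

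\bibitem[Barber et~al.(2020)]{BCS20}
Barber, R. F., E. J. Cand\`es, and R. J. Samworth (2020). Robust inference with knockoffs. \emph{Ann. Statist.} 48, 1409--1431. arXiv:1801.03896.

\bibitem[Benjamini and Hochberg(1995)]{BH95}
Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57, 289--300.

\bibitem[Cand\`es et~al.(2018)]{CFJL18}
Cand\`es, E., Y. Fan, L. Janson, and J. Lv (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. B} 80, 551--577.

\bibitem[Deng and Fu(2026)]{DF26}
Deng, M. and Y. Fu (2026). The randomized BH procedure: a generalized framework encompassing conformal and competition tests. arXiv:2607.07245.

\bibitem[Diaconis and Freedman(1980)]{DF80}
Diaconis, P. and D. Freedman (1980). Finite exchangeable sequences. \emph{Ann. Probab.} 8, 745--764.

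\bibitem[Hemerik(2026)]{Hem26}
Hemerik, J. (2026). Multiple testing. arXiv:2606.26781.

\bibitem[Lee et~al.(2026)]{LBSR26}
Lee, J., R. F. Barber, R. J. Samworth, and Z. Ren (2026). Compound p-values for competition-based testing. arXiv:2610.20411.

\bibitem[Lee and Ren(2024)]{LR24}
Lee, J. and Z. Ren (2024). Boosting e-BH via conditional calibration. arXiv:2404.17562.

\bibitem[Lee and Ren(2025)]{LR25}
Lee, J. and Z. Ren (2025). Full-conformal novelty detection. arXiv:2501.02703.

\bibitem[Ren and Barber(2024)]{RB24}
Ren, Z. and R. F. Barber (2024). Derandomised knockoffs: leveraging e-values for false discovery rate control. \emph{J. R. Stat. Soc. B} 86, 122--154.

\bibitem[Soloff(2026)]{Sol26}
Soloff, J. A. (2026). A local knockoff filter for controlling the boundary false discovery rate. arXiv:2612.00666.

\bibitem[Zhang(2026)]{Zhang26}
Zhang, X. (2026). Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.

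\bibitem[Zhao and Sun(2023)]{ZS23}
Zhao, Z. and W. Sun (2023). False discovery rate control for structured multiple testing: asymmetric rules and conformal $Q$-values. arXiv:2311.15322.

\end{thebibliography}

\newpage
\begin{center}\bf\Large Supplementary Material\end{center}
\appendix
\numberwithin{equation}{section}

Section \ref{ap:2} proves the results of Section \ref{sec:model}, and Section \ref{ap:3} proves Theorem \ref{thm:ev}. No result from the cited papers is used.

\section{Proofs For Results in Section 2}\label{ap:2}

\subsection{Justifications of Properties 1--3}\label{ap:prop}

\emph{Exchangeability.} The variables in Property \ref{p1}(a) are i.i.d., hence exchangeable. For the pairwise statements we swap the data, as is usual for knockoffs \citep{BC15,CFJL18}. Fix $i\in\Hn$ and exchange $X_i$ with $Y_i$. This preserves the law of $(\bX,\bY)$, whose coordinates are independent, because $X_i$ and $Y_i$ have the same density. It leaves $\bW$ unchanged almost surely, because $\PP(|X_i|=|Y_i|)=0$. By \eqref{eq:scores}, it therefore exchanges $\tilde\bX_i$ with $\tilde\bY_i$ and $s_i^X$ with $s_i^Y$, while fixing $\bW$ and $\bS_{-i}$. This proves Properties \ref{p1}(c), \ref{p2}(b) and \ref{p3}(b).

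\medskip\noindent
\emph{Conditional independence} (not needed for FDR control). The triples $(X_j,Y_j,W_j)$, $j\in\G$, are independent. Hence the law of the pairs $(X_j,Y_j)$, $j\in\G$, given $\bW=\mathbf w$ is the product over $j$ of the laws of $(X_j,Y_j)$ given $W_j=w_j$. This is Property \ref{p1}(b). Given $\bW=\mathbf w$, both $(\tilde\bX_j,\tilde\bY_j)$ and $(s_j^X,s_j^Y)$ are fixed functions of $(X_j,Y_j)$, which proves Properties \ref{p2}(a) and \ref{p3}(a). \qed

\subsection{Proof of Theorem 1}\label{ap:main}

It remains to derive \eqref{eq:main} from \eqref{eq:pw}. Fix $i\in\Hn$, and let a prime mark a quantity computed after exchanging $s_i^X$ and $s_i^Y$. We claim that, for all values of the scores,
\begin{equation}\label{eq:swap}
\frac{\delta_i'}{R'(\tau')\vee1}=\frac{\delta_i^*}{1+R(\tau^*)}.
\end{equation}
If $i\notin\G^c$, then $\delta_i'=\delta_i^*=0$. If $i\in\G^c$, the exchange moves $i$ from $\G^c$ to $\G^r$, gives it the test score $s_i^Y$, and leaves $\T$ unchanged. So for every $t\ge s_i^Y$,
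\begin{equation}\label{eq:counts}
R'(t)=1+R(t),\qquad 1+C'(t)=C(t),\qquad\text{and hence}\qquad Q'(t)=Q^*(t).
\end{equation}
Thus the same points $t\ge s_i^Y$ of $\T$ satisfy $Q'(t)\le\alpha$ and $Q^*(t)\le\alpha$. If there are none, then $\delta_i'=\delta_i^*=0$. Otherwise the largest of them is both $\tau'$ and $\tau^*$, so that $\delta_i'=\delta_i^*=1$ and $R'(\tau')=1+R(\tau^*)$. This proves \eqref{eq:swap}.

By \eqref{eq:pw}, the left side of \eqref{eq:swap} has the same expectation as $\delta_i/\{R(\tau)\vee1\}$. Summing over $i\in\Hn$ and using $\sum_{i\in\G}\delta_i^*=C(\tau^*)$, we obtain
\[
\mathrm{FDR}=\EE\left[\frac{\sum_{i\in\Hn}\delta_i^*}{1+R(\tau^*)}\right]\le\EE\left[\frac{C(\tau^*)}{1+R(\tau^*)}\right]=\EE\big[Q^*(\tau^*)\big]\le\alpha.
\]
The last step holds by the definition of $\tau^*$, together with $Q^*(-\infty)=0$. \qed

\subsection{Proof of Theorem 2}

Fix $i\in\Hn$ and exchange $X_i$ with $Y_i$. By the first assumption this preserves the law of $(\bX,\bY,\mathbf U^{tr})$, and by the second it fixes $(\bW,\mathbf U^{tr})$ almost surely. It therefore exchanges $s_i^X$ with $s_i^Y$ and fixes $\bS_{-i}$. This gives \eqref{eq:pw}, and Section \ref{ap:main} gives \eqref{eq:main}. \qed

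\section{Proofs For Results in Section 3}\label{ap:3}

\subsection{Proof of Theorem 3}

Fix $i\in\Hn$ and use the notation of Section \ref{ap:main}. We showed there that $\delta_i'=\delta_i^*$, and that $\tau'=\tau^*\ge s_i^Y$ when this common value is $1$. In that case \eqref{eq:counts} gives $1+C'(\tau')=C(\tau^*)$. Hence $e_i'=m\delta_i^*/\{C(\tau^*)\vee1\}$ in all cases. By \eqref{eq:pw}, $\EE e_i=\EE e_i'$. Summing over $i\in\Hn$ gives the identity, and the bound follows from $\sum_{i\in\Hn}\delta_i^*\le C(\tau^*)$. \qed

\end{document}
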